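\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\title{Escaping Saddle Points with Function Values: The Optimal Tradeoff between Iterations and Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zeroth-order method has two costs: the number of function queries, and the number of iterations, that is, of batches of simultaneous queries. Bai, Agarwal and Aggarwal find an $\epsilon$-second-order stationary point in $d$ dimensions with $\widetilde O(\epsilon^{-2})$ iterations and about $d^2\epsilon^{-8}$ queries. This paper improves both counts and determines the optimal tradeoff between them. With $P$ queries per iteration, $d\le P\le d^2$, we show that $\widetilde\Theta(\min\{\epsilon^{-7/4},(d^2/P)^{1/3}\epsilon^{-3/2}\})$ iterations are necessary and sufficient. The lower bound holds for all randomized algorithms with exact function values, in every dimension above a polylogarithm of $1/\epsilon$.
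\end{abstract}

\section{Introduction}

Many objectives in machine learning can be evaluated but not differentiated. A common remedy is to run
\[
x_{t+1}=x_t-\eta\hat\nabla f(x_t),
\]
where $\hat\nabla f$ is built from values of $f:\mathbb R^d\to\mathbb R$. Bai, Agarwal and Aggarwal \cite{bai} proved that a perturbed form of this method escapes saddle points. Their main theorem reaches an $\epsilon$-second-order stationary point in $\widetilde O(\epsilon^{-2})$ iterations and $\widetilde O(d^{2+\theta/2}\epsilon^{-8-\theta})$ queries, for any $\theta>0$. Both counts matter, because the queries of one iteration can run in parallel.

The two counts compete. Accelerated gradient estimation takes $\widetilde O(\epsilon^{-7/4})$ iterations of $O(d)$ queries \cite{zhanggu}. Cubic Newton \cite{np} with finite differences takes $O(\epsilon^{-3/2})$ iterations of $O(d^2)$ queries. An algorithm could also spend its queries on something that resembles neither a gradient nor a Hessian. So we ask: {\em How few iterations suffice to escape saddle points with a given number of function queries?}

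We answer this up to logarithmic factors. Fix the smoothness constants and the initial gap. For a total budget $Q$ between $\widetilde\Theta(\min\{d\epsilon^{-7/4},d^{4/3}\epsilon^{-3/2}\})$ and $d^2\epsilon^{-3/2}$, the optimal number of iterations is
\[
\widetilde\Theta\Big(\min\Big\{\epsilon^{-7/4},\ \frac{d}{\epsilon^{9/4}\sqrt Q}\Big\}\Big).
\]
For example, saving more than logarithmic factors over $\epsilon^{-7/4}$ iterations requires $\widetilde\Omega(d^2/\epsilon)$ queries, and reaching $\widetilde O(\epsilon^{-3/2})$ iterations requires $\widetilde\Omega(d^2\epsilon^{-3/2})$.

The algorithm combines known ingredients, and most of the work is in proving that it is optimal. The key idea is to make an algorithm pass a vector many times around a ring of hidden orthogonal matrices. A few extra one-bit messages make the posterior fluctuation of every matrix small in all directions. After that, whatever the algorithm has measured, each lap produces a new unpredictable vector.

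\section{Related Work}

Earlier results can be grouped by the oracle they use.

{\bf Model-Based Non-Convex Optimization: } Cubic Newton needs $O(\epsilon^{-3/2})$ Hessians \cite{np}, which is optimal in high dimension \cite{lb1}. Alternating a curvature search with a convex solve needs $\widetilde O(\epsilon^{-7/4})$ gradients and Hessian-vector products \cite{acc}, and the exponent $7/4$ is optimal for gradient methods \cite{zhou,zhang}. Reuse of old Hessians was analyzed in \cite{lazy} and combined with acceleration in \cite{adil}. With finite differences, \cite{adil} gives our upper bound for {\em first-order} stationarity. Our algorithm puts this preconditioning idea into the scheme of \cite{acc}.

The closest lower bound is by Wu et al.\ \cite{wu}. With $h$ Hessians, $1\le h\ll\epsilon^{-3/2}$, and no bound on the Hessian norm, they show that $\Omega(\min\{d^{1/3}\epsilon^{-3/2},\epsilon^{-9/4}h^{-1/2}\})$ gradient queries are needed. Their instance, like ours, poses many tasks on one random matrix and arranges them in a hierarchy. Their theorem does not bound our iteration count, since one gradient cannot simulate a batch of function values at unrelated points. Our result shows that $Q$ arbitrary values save no more iterations than $Q/d^2$ Hessians do.

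Our proof adapts ideas from pointer chasing \cite{nw}, density restoration in lifting theorems \cite{gpw}, and conditioning to remove correlations \cite{rt}. Hiding later stages behind random directions follows \cite{lb1}.

{\bf Model-Free Non-Convex Optimization: } After \cite{bai}, the query count for second-order stationarity was reduced to $\widetilde O(d\epsilon^{-2})$ \cite{flokas}, to $\widetilde O(d\epsilon^{-7/4})$ \cite{zhanggu} and, for small $\epsilon$, to $O(d^{3/2}\epsilon^{-3/2})$ \cite{dg}. The cheapest point of our tradeoff replaces $d^{3/2}$ by $d^{4/3}$. We know of no earlier matching bounds for iterations and function queries jointly.

\section{Problem Formulation and Assumptions}

\subsection{Notations}
$\norm\cdot$ is the Euclidean or operator norm. The Frobenius norm and inner product are $\norm\cdot_F$ and $\langle\cdot,\cdot\rangle$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides polylogarithmic factors.

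\subsection{Definitions}

\begin{definition}
A function $f\in C^2$ is $l$-smooth if $\nabla f$ is $l$-Lipschitz, and $\rho$-Hessian Lipschitz if $\nabla^2f$ is $\rho$-Lipschitz. A point $x$ is an $\epsilon$-first-order stationary point if $\norm{\nabla f(x)}\le\epsilon$. It is an $\epsilon$-second-order stationary point if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.
\end{definition}

\begin{definition}
In one iteration, an algorithm chooses a list of points from its random seed and the earlier answers, and receives the exact values of $f$ at them. An $(R,Q)$-algorithm uses at most $R$ iterations and $Q$ queries in total, and then outputs a point. All choices are measurable and otherwise unrestricted.
\end{definition}

\subsection{Problem Formulation}

\begin{assumption}\label{as}
$f:\mathbb R^d\to\mathbb R$ is $l$-smooth and $\rho$-Hessian Lipschitz, and $f(x_0)-\inf f\le\Delta_f$.
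\end{assumption}

The bound on $\norm{\nabla f}$ assumed in \cite{bai} is not needed. Put
\[
\kappa=l/\sqrt{\rho\epsilon},\qquad T=\Delta_f\sqrt\rho\,\epsilon^{-3/2},
\]
and suppose $\kappa,T\ge1$. We look for the pairs $(R,Q)$ for which some $(R,Q)$-algorithm finds an $\epsilon$-second-order stationary point of every such $f$.

\section{Proposed Algorithm}\label{sec:alg}

Let $\gamma=\sqrt{\rho\epsilon}/8$ and replace $f$ by $\rho^2\gamma^{-3}f(\gamma x/\rho)$. In these units the Hessian is $1$-Lipschitz and has norm at most $8\kappa$, and the gap is at most $512T$. It suffices to reach $\norm{\nabla f}\le8$ and $\nabla^2f\succeq-8I$.

\subsection{Estimation of the Derivatives}

\begin{lemma}\label{lem:fd}
Let $0<h\le1/d$. One iteration of $O(d)$ queries gives $\nabla f(x)$ with error at most $h\sqrt d$, or $\nabla^2f(x)v$ with error at most $h\sqrt d\norm v$. One iteration of $O(d^2)$ queries gives a symmetric estimate of $\nabla^2f(x)$ with error at most $1$.
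\end{lemma}

\begin{proof}
The quotient $(f(x+he_i)-f(x-he_i))/(2h)$ is within $h^2/6$ of $\partial_if(x)$. For a unit vector $v$,
\[
h^{-2}\big(f(x+hv+he_i)-f(x+hv)-f(x+he_i)+f(x)\big)
\]
is the average of $e_i^\top\nabla^2f(x+h(sv+te_i))v$ over $s,t\in[0,1]$. It is therefore within $h$ of $e_i^\top\nabla^2f(x)v$. Taking $v=e_1,\dots,e_d$ gives the last claim.
\end{proof}

\subsection{Preconditioned Estimated Descent Algorithm}

An integer $K$ with $2\le K\le\lceil3\sqrt\kappa\rceil$ selects a point of the tradeoff. For a failure probability $\delta$, let $\Lambda=\log(2d\kappa T/\delta)$ and $m=\lceil CK\Lambda\rceil$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Define $\pi$ so that $1-a\pi(a)$ is $\mathsf T_m$ shifted to $[1/(4K^2),1]$ and normalized to equal $1$ at $a=0$. On that interval, $|1-a\pi(a)|\le2e^{-m/K}$.

In Algorithm \ref{alg}, $g$ and $H$ stand for the gradient and Hessian at the current point. They are accessed through Lemma \ref{lem:fd}, and the polynomials are applied by their three-term recurrences.

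\begin{algorithm}[h]
\caption{Preconditioned Estimated Descent}\label{alg}
\begin{algorithmic}[1]
\State $x\gets x_0$, $\hat H\gets0$
\For{$t=0,\dots,\lfloor2048T\rfloor$}
\State If $K^2<8\kappa$ and $K^2$ divides $t$, let $\hat H$ be an estimate of $\nabla^2f(x)$
\If{$\lambda_{\min}(\hat H)<-2K^2$}
\State $p_1\gets$ a bottom eigenvector of $\hat H$, $p_2\gets0$
\Else
\State $M\gets\hat H+3K^2I$, and write $A_a=M^{-1/2}(H+aI)M^{-1/2}$
\State $p_1\gets M^{-1/2}\mathsf T_m(I-2A_2)\xi$, with $\xi$ a uniform unit vector
\State $p_2\gets-M^{-1/2}\pi(A_5)M^{-1/2}g$
\EndIf
\State Query $f$ at $x$ and at $x\pm p_i/\norm{p_i}$ for each $p_i\ne0$
\State If one of these values is at most $f(x)-1/4$, move there; otherwise \Return $x+p_2$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Guarantees for the Proposed Algorithm}

The first theorem bounds the cost of Algorithm \ref{alg}. The second applies to every algorithm.

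\begin{theorem}\label{thm:up}
Under Assumption \ref{as}, Algorithm \ref{alg} returns an $\epsilon$-second-order stationary point with probability at least $1-\delta$. It uses
\[
R=O(TK\Lambda)\ \text{ iterations and }\ Q=O\big(dTK\Lambda+d^2(1+T/K^2)\big)\ \text{ queries}.
\]
The term with $d^2$ is absent when $K^2\ge8\kappa$.
\end{theorem}

\begin{theorem}\label{thm:low}
Let $L=\lceil\log^2(dT)\rceil$ exceed a sufficiently large absolute constant. Suppose that $d,\kappa,T\ge L^{60}$ and $1\le Q\le e^{d/L^2}$. If an $(R,Q)$-algorithm returns an $\epsilon$-first-order stationary point with probability at least $1/2$ for every $f$ satisfying Assumption \ref{as}, then
\[
R\ge L^{-60}\,T\max\Big\{1,\ \min\big\{\sqrt\kappa,\ d^{1/3},\ d\sqrt{T/Q}\big\}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d,\kappa,T$ be as in Theorem \ref{thm:low}, with $\kappa\le T$, and fix $\delta\le1/2$. The least number of iterations needed to find an $\epsilon$-second-order stationary point is
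\begin{enumerate}
\item $\widetilde\Theta(T\min\{\sqrt\kappa,d\sqrt{T/Q}\})$ with $Q$ queries in total, if $C\Lambda dT\min\{\sqrt\kappa,d^{1/3}\}\le Q\le d^2T$;
\item $\widetilde\Theta(T\min\{\sqrt\kappa,(d^2/P)^{1/3}\})$ with $P$ queries per iteration, if $d\le P\le d^2$.
\end{enumerate}
\end{corollary}

For fixed $l,\rho,\Delta_f$, the condition $\kappa\le T$ holds for all small $\epsilon$.

\subsection{Key Lemmas}

The upper bound needs one lemma, stated in the units of Section \ref{sec:alg}.

\begin{lemma}\label{lem:stage}
Let $\delta'=\delta/(2049T)$, and let $h$ be small enough in terms of $d,\kappa,T,m$. Suppose $\norm{\hat H-H}\le K^2$, $\hat H\succeq-2K^2I$ and $f(x)\le f(x_0)$. If $\lambda_{\min}(H)<-4$, then with probability at least $1-\delta'$ we have $p_1\ne0$ and $p_1^\top Hp_1\le-\norm{p_1}^2$. Otherwise $\norm{g+(H+5I)p_2}\le1$.
\end{lemma}

\begin{proof}
First take the derivatives to be exact. We have $M\succeq K^2I$ and $H+5I\preceq M\preceq H+4K^2I$. So $A_2\preceq A_5\preceq I$.

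If $\lambda_{\min}(H)<-4$, testing a bottom eigenvector of $H$ gives $\lambda_{\min}(A_2)\le-1/(2K^2)$. With probability at least $1-\delta'$, the component of $\xi$ along a bottom eigenvector of $A_2$ has size at least $\delta'/\sqrt d$. Also $|\mathsf T_m|\le1$ on $[-1,1]$ and $\mathsf T_m(1+K^{-2})\ge e^{m/K}/2$. Hence
\[
p_1^\top(H+2I)p_1\le1-\frac{\delta'^2e^{2m/K}}{8dK^2}\le-1,
\]
which also gives $\norm{p_1}^2\ge1/(8\kappa)$.

If $H\succeq-4I$, then $M\preceq4K^2(H+5I)$, so the spectrum of $A_5$ lies in $[1/(4K^2),1]$. Smoothness gives $\norm g^2\le C\kappa T$, and $M$ has condition number at most $C\kappa$. Thus $\norm{g+(H+5I)p_2}\le C\kappa\sqrt Te^{-m/K}\le1/2$.

Both vectors come from $m$ steps of a linear recurrence whose coefficient matrices are bounded in terms of $\kappa$. By Lemma \ref{lem:fd} and induction on the steps, estimation changes them by at most $h\Gamma$, where $\Gamma$ is computable from $d,\kappa,T,m$. For small $h$, the slack in the bounds above absorbs this change.
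\end{proof}

The lower bound rests on a game about random matrices. From now on, $o(1)$ refers to $L\to\infty$, uniformly in the other parameters. Take integers $n,K,S$ with
\begin{equation}\label{eq:par}
n\le e^{\sqrt L},\qquad L^7\le K\le n^{1/3}/L^5,\qquad 1\le S\le2K^2,
\end{equation}
and put
\[
\beta=1-1/K,\qquad r=\lfloor K/L^7\rfloor,\qquad q=\lfloor n^2/(K^2L^{14})\rfloor.
\]
A quantity is {\em negligible} if it is at most $n^Ce^{-cL}$. It is then smaller than any fixed power of $1/n$.

Let $U_1,\dots,U_{2L}$ be independent Haar orthogonal $n\times n$ matrices, and let $B=U_{2L}\cdots U_1$. Let $\hat U_i=U_i+e^{-L}Z_i$, where the $Z_i$ are independent standard Gaussian matrices. For each task $j\le S$, draw an independent uniform unit vector $b_j$. For $|s|\le KL+r$, approximate $B^sb_j$ by the vector $b_{j,s}$ obtained by applying the factors, or their transposes, one at a time and rounding to $e^{-L}\mathbb Z^n$ after each. The {\em source} and the {\em answer} of the task are
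\[
u_j=\frac{\lambda_j}r\sum_{s=0}^{r-1}b_{j,s},\qquad
p_j=\frac{\lambda_j}r\sum_{s=0}^{r-1}\sum_{|s'|\le KL}\beta^{|s'|}b_{j,s+s'},
\]
where $\lambda_j\le1$ is the largest factor for which $\norm{u_j}\le2/\sqrt r$. For every outcome,
\begin{equation}\label{eq:answer}
\Big\|p_j-\sum_{s\in\mathbb Z}\beta^{|s|}B^su_j\Big\|\quad\text{is negligible.}
\end{equation}

A {\em solver} works through the tasks in order and remembers everything. In task $j$ it receives $u_j$. It then makes at most $q$ probes, in at most $r$ batches. A probe is a tuple $y=(y_0,\dots,y_{2L-1})$ of vectors in $\mathbb R^n$. It returns the $2L$ exact numbers $y_i^\top\hat U_iy_{i-1}$, where $y_{2L}=y_0$. The solver then lists at most $q$ guesses, and afterwards receives $p_j$. It {\em wins} the task if some guess is within $\sqrt K/2$ of $p_j$.

\begin{lemma}\label{lem:game}
Every randomized solver wins $o(S)$ tasks in expectation.
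\end{lemma}
\begin{proof}
See Appendix \ref{app:game}.
\end{proof}

The next two lemmas place $N$ tasks in one objective. Here $N=2^J$ and $2\le N\le e^{\sqrt L}$. Appendix \ref{app:fun} defines a random function $F$ on $\mathbb R^{(2L+J)n}$, under \eqref{eq:par}, and a simpler one $F^\circ$ on $\mathbb R^{Jn}$ that does not involve $K$. Each contains gates $\tau_1,\dots,\tau_{N-1}$ with values in $[0,1]$.

\begin{lemma}\label{lem:fun}
With probability $1-o(1)$, the function $F$ is $K^2L^4$-smooth and $L^{17}$-Hessian Lipschitz, $F(0)-\inf F\le NL^{18}$, and $\norm{\nabla F(x)}\le1/10$ implies $\tau_{N-1}(x)=1$. The same holds for $F^\circ$, with smoothness $L^{17}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:fun}.
\end{proof}

\begin{lemma}\label{lem:sim}
The output of an $(R,Q)$-algorithm has $\tau_{N-1}=0$ with probability $1-o(1)$ in each of these cases:
\begin{enumerate}
\item it runs on $F$, with $R+1\le Nr/10$ and $Q+1\le Nq/10$;
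\item it runs on $F^\circ$, with $R\le N-2$ and $N(Q+1)e^{-n/8}=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sim}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

Every move has length $1$, so the refresh rule maintains $\norm{\hat H-H}\le K^2$. If $K^2\ge8\kappa$, this holds with $\hat H=0$. Every move lowers $f$ by at least $1/4$, so the algorithm returns before the loop ends. Each pass takes $O(m)$ iterations of $O(d)$ queries, and there are $O(1+T/K^2)$ refreshes. This gives the costs.

With probability at least $1-\delta$, the conclusion of Lemma \ref{lem:stage} holds in every pass where it applies. For a unit vector $w$,
\[
f(x+w)-f(x)\le g^\top w+\tfrac12w^\top Hw+\tfrac16.
\]
So a direction with $w^\top Hw\le-1$ causes a move. Such a direction is found if $\lambda_{\min}(\hat H)<-2K^2$ or $\lambda_{\min}(H)<-4$. In the last pass, therefore, $H\succeq-4I$ and $\norm{g+(H+5I)p_2}\le1$.

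Suppose $\norm{p_2}\ge1$, and let $w=p_2/\norm{p_2}$ and $a=w^\top(H+5I)w\ge1$. Then $g^\top w\le1-a$, so $f(x+w)-f(x)\le1-a+(a-5)/2+1/6<-1$. This would cause a move. Hence $\norm{p_2}<1$. It follows that $\norm{\nabla f(x+p_2)}\le1+5+1/2$ and $\nabla^2f(x+p_2)\succeq-5I$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:low}}

Let $n=\lfloor d/(3L)\rfloor$, and let $N$ be the largest power of two at most $T/L^{27}$. Put $K_0=\min\{\sqrt\kappa,d^{1/3},d\sqrt{T/Q}\}$ and $K=\lfloor K_0/L^{23}\rfloor$.

If $K\ge L^7$, the conditions on $n$ and $K$ in \eqref{eq:par} hold. Pad $F$ with unused coordinates and set
\[
f(x)=10\epsilon\ell\,F((x-x_0)/\ell),\qquad\ell=\sqrt{10\epsilon L^{17}/\rho}.
\]
On the event of Lemma \ref{lem:fun}, $f$ is $\rho$-Hessian Lipschitz. Its Hessian norm is at most $\sqrt{10\rho\epsilon}\,L^{-8.5}K^2L^4\le l$, and its gap is at most $NL^{27}\sqrt{\epsilon^3/\rho}\le\Delta_f$. Its $\epsilon$-first-order stationary points correspond to $\norm{\nabla F}\le1/10$.

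We have $Q\le d^2T/(K^2L^{46})$, whereas $Nq\ge cd^2T/(K^2L^{43})$. So Lemma \ref{lem:sim} forces $R+1>Nr/10\ge cTK_0/L^{57}$.

If $K<L^7$, then $K_0<L^{30}$. Use $F^\circ$ with the same scaling, which is admissible because $\kappa\ge L^{60}$. Lemma \ref{lem:sim} gives $R\ge N-1\ge cT/L^{27}$. Either bound implies the theorem. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

In part 1, the range of $Q$ gives $\min\{\sqrt\kappa,d\sqrt{T/Q}\}\le d^{1/3}$, so Theorem \ref{thm:low} gives the lower bound. For the upper bound take $K=\lceil\min\{3\sqrt\kappa,C'd\sqrt{T/Q}\}\rceil$, with $C'$ large. Since $K^2\le16T$, the refreshes are absent or cost $O(d^2T/K^2)\le Q/2$. The other queries number at most $Q/2$ if $C$ is large.

In part 2, let $K_P=\min\{\sqrt\kappa,(d^2/P)^{1/3}\}\le d^{1/3}$. An algorithm with $R\le TK_P$ has $Q\le PTK_P$, so $d\sqrt{T/Q}\ge K_P$. Theorem \ref{thm:low} then gives $R\ge TK_P/L^{60}$. Conversely, take $K=\lceil3K_P\rceil$ and split large batches. This needs at most $R+Q/P=O(TK_P\Lambda)$ iterations. \hfill$\square$

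\section{Conclusion}

We have determined how iterations trade against function queries when escaping saddle points. Occasional full Hessian estimates, used as preconditioners, are an optimal way to spend extra queries. The bounds match only up to a large power of a logarithm, which we did not optimize. We do not claim tightness for fewer than $d$ queries per iteration, or for $T<\kappa$.

\appendices

\section{Proof of Lemma \ref{lem:game}}\label{app:game}

We use three standard facts.
\begin{itemize}
\item[(F1)] A uniform unit vector $b\in\mathbb R^k$ has $\E e^{a^\top b}\le e^{\norm a^2/(2k)}$. A Haar matrix $U\in O(k)$, $k\ge3$, has $\E e^{\langle M,U\rangle}\le e^{C\norm M_F^2/k}$, by concentration on each component of $O(k)$ \cite[Thm.~5.17]{meckes}. By the variational formula for relative entropy, a law with mean $\bar b$ or $\bar U$ therefore has divergence at least $k\norm{\bar b}^2/2$ or $ck\norm{\bar U}_F^2$ from the uniform law.
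\item[(F2)] For a uniform unit $b\in\mathbb R^n$, the form $b^\top Mb$ has mean $\tr M/n$ and variance at most $2\norm M_F^2/n^2$.
\item[(F3)] A Haar matrix $B\in O(n)$ has $\E(\tr B^s)^2\le s+1$ for $1\le s\le n/4$ \cite[Thm.~3.1]{de}.
\end{itemize}

\subsection{A public protocol}

Fix the solver's seed. Give $(U_i,Z_i)$ and private coins to a player $i$. We describe a public transcript that contains all that the solver sees. Each message depends only on the transcript and on one player's data. So the players' data remain independent given the transcript. A bar denotes conditional expectation given the current transcript.

The protocol keeps public subspaces $V_0,\dots,V_{2L}$ of a common dimension $\nu$, initially $0$. They satisfy $V_i=U_iV_{i-1}$, and the restriction of $U_i$ to $V_{i-1}$ is public. Let $\cP_i$ project onto $V_i^\perp$, and let $W_i=U_i\cP_{i-1}$. There are two auxiliary operations.

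A {\em pin} is available to player $i$ if, for some $M$ with $\norm M_F=1$, the event
\[
\langle M,U_i-\bar U_i\rangle>\sqrt{L^3/n}
\]
has conditional probability greater than $e^{-L}$. The player announces whether this event holds.

An {\em exposure} is available if $\nu+1\le n/2$ and $\norm{\bar W_iw}>1/4$ for some $i$ and some unit $w\in V_{i-1}^\perp$. Players $i,\dots,2L$ publish the successive exact images of $w$. Players $i-1,\dots,1$ publish its successive exact preimages. Every subspace grows by the corresponding direction.

Witnesses $M,w$ can be chosen measurably, since the inequalities are strict.

Each task begins with pins and exposures until none is available. The subspaces then stay fixed for that task. Next $b=b_j$ is published. Define
\begin{gather*}
B_0=B(I-\cP_0),\qquad G=(I-\beta B)^{-1},\qquad G_0=(I-\beta B_0)^{-1},\\
X_t=W_L\cdots W_1\quad(t\text{ even}),\qquad X_t=W_{2L}\cdots W_{L+1}\quad(t\text{ odd}).
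\end{gather*}
The matrices $B_0,G_0$ are public, $\norm G,\norm{G_0}\le K$, and $B=B_0+X_1X_0$.

There follow turns $t=0,\dots,t_*-1$, where $t_*=2KL$. In turn $t$, only the $L$ players who appear in $X_t$ speak. Let $\cF_t$ be the transcript before the turn, and let $\bar X_t=\E[X_t\mid\cF_t]$. Starting from $\xi_0=b$, set
\[
v_t=\beta\cP_0G_0\xi_t\quad(t\text{ even}),\qquad v_t=\xi_t\quad(t\text{ odd}).
\]
A turn has three parts.
\begin{enumerate}
\item In the first $2r$ turns, the players compute $b_{j,1},\dots,b_{j,r}$ publicly, which determines $u_j$. In the next $2r$ turns they answer the probes, with two turns per batch.
\item They apply their factors $W_i$ to $v_t$ in order. Each publishes the result with every coordinate rounded at random, without bias, to an adjacent multiple of $e^{-L}\norm{v_t}$. The last vector, projected onto the public range of $X_t$, is $X_tv_t+\zeta_t$. Here $\zeta_t$ has conditional mean zero and $\norm{\zeta_t}/\norm{v_t}$ is negligible. Define the public vector
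\[
\xi_{t+1}=(X_t-\bar X_t)v_t+\zeta_t.
\]
\item They pin until no pin is available.
\end{enumerate}
After the turns, the remaining $b_{j,s}$ are computed publicly, which determines $p_j$. Note that the guesses are $\cF_{4r}$-measurable.

\subsection{The total information is small}

Let $\Phi=\sum_i\norm{\bar U_i}_F^2\le2Ln$. Since $\bar U_i$ is a martingale, a pin of probability $p$ raises $\Phi$ by at least $pL^3/n$ in conditional expectation. So the expected number of pins is finite. The entropy of that pin is at most $p\log(e/p)\le p(L+1)$.

Define the cost of a message of player $i$, other than an exposure, as its conditional mutual information with $U_i$. Let $\mathcal I$ be the total expected cost, and let $\mathcal I_{\rm pin}$ be the part due to pins. With $\Phi$ evaluated at the end, we have shown
\begin{equation}\label{eq:pin}
\mathcal I_{\rm pin}\le(L+1)nL^{-3}\,\E\Phi.
\end{equation}

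A rounded vector costs $O(nL)$, and each task has $O(KL^2)$ of them. A probe answer is a linear measurement of $\hat U_i$. Orthogonalize it against that player's earlier measurements. It is then either redundant or equivalent to $\langle M,U_i\rangle+e^{-L}Z$, with $\norm M_F=1$ and $Z$ a fresh standard Gaussian. Indeed, $Z_i$ enters the transcript only through these measurements. So the answer costs at most $\frac12\log(1+ne^{2L})\le2L$. By \eqref{eq:par},
\[
\mathcal I-\mathcal I_{\rm pin}\le CS(KnL^3+qL^2)\le CSn^2/(K^2L^{12}).
\]

Let $\mathcal D_i$ be the divergence of the posterior of $U_i$ from Haar measure conditioned on the public restriction to $V_{i-1}$. A message other than an exposure raises the speaker's $\mathcal D_i$ in expectation by its cost. In an exposure, the chain rule shows that each $\mathcal D_i$ drops in expectation by the divergence of the published vector from the uniform law. For the player who triggered the exposure, this is at least $n/64$ by (F1). Hence
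\[
\E\sum_i\mathcal D_i+\frac n{64}\E\nu\le\mathcal I.
\]
By (F1), $\norm{\bar U_i}_F^2\le\nu+C\mathcal D_i/n$, so $\E\Phi\le CL\mathcal I/n$. Now \eqref{eq:pin} gives $\mathcal I_{\rm pin}\le\mathcal I/2$. Therefore
\begin{equation}\label{eq:budget}
\E\nu\le Cn/L^{12},\qquad \E\Phi/S\le Cn/(K^2L^{11}).
\end{equation}

\subsection{A typical task is not won}

Choose $j$ uniformly. Say that a statement holds {\em typically} if it has probability $1-o(1)$. Typically $\nu\le n/L$ during task $j$. This event is decided before $b$ is drawn, and we work on it. Then $\norm{\bar W_i}\le1/4$ for all $i$ at turn $0$.

{\em Step 1: the answer is correlated with $Gb$.} By (F2) and (F3), $\E|b^\top B^sb|\le\sqrt{3/n}$ for $1\le|s|\le n/4$. Expand the inner products below in the vectors $B^sb$. Terms with $|s|>2KL$ are negligible. The off-diagonal terms have expected total size at most $C/\sqrt n$ times the product of the $\ell_1$ norms of the two coefficient sequences. Since $K=o(\sqrt n)$, typically $\lambda_j=1$. Since $r=o(K)$, the coefficients of $p_j$ are then $(1+o(1))\beta^{|s|}$, up to negligible errors. So typically
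\begin{equation}\label{eq:prior}
b^\top Gb\sim1,\quad\norm{Gb}^2\sim K/2,\quad\norm{p_j}^2\sim K,\quad p_j^\top Gb\sim K/2,
\end{equation}
where $\sim$ means equality up to a factor $1+o(1)$. Also $\norm{G^\top b}=\norm{Gb}$, because $G$ is normal.

{\em Step 2: every new vector is spread out.} By independence, $\bar X_t$ is the product of the matrices $\bar W_i$. For even $t$,
\[
X_t-\bar X_t=\sum_{i=1}^L\bar W_L\cdots\bar W_{i+1}(W_i-\bar W_i)W_{i-1}\cdots W_1,
\]
and likewise for odd $t$. No pin is available at $\cF_t$. In term $i$, condition on the other players and use this fact with both signs. Put $\sigma^2=2L^5/n$. For every $\cF_t$-measurable $w$ we obtain
\begin{equation}\label{eq:tail}
\Pr\big(|w^\top\xi_{t+1}|>\sigma\norm w\norm{v_t}\ \big|\ \cF_t\big)\le2Le^{-L}.
\end{equation}
Since $\norm{X_t-\bar X_t}\le2$, the same argument gives
\begin{equation}\label{eq:cov}
\E[\xi_{t+1}\mid\cF_t]=0,\qquad\E[\xi_{t+1}\xi_{t+1}^\top\mid\cF_t]\preceq\sigma^2\norm{v_t}^2I.
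\end{equation}
A variance is at most the second moment, so also $\E[\norm{\xi_{t+1}}^2\mid\cF_t]\le(1+\text{negligible})\norm{v_t}^2$.

For even $t\ge2$, the vector $\xi_t$ is orthogonal to $V_{2L}$, the range of $B_0$. For any $\xi\perp V_{2L}$, the vector $y=G_0\xi=\xi+\beta B_0y$ satisfies $\norm y^2=\norm\xi^2+\beta^2\norm{(I-\cP_0)y}^2$. It follows that
\begin{equation}\label{eq:contr}
\norm{\cP_0G_0\cP_{2L}}\le1,\qquad\norm{G_0\cP_{2L}}\le\sqrt K.
\end{equation}
Thus $\norm{v_t}^2$ is a supermartingale up to a factor $1+\text{negligible}$ per step, and it contracts by $\beta^2$ at even steps. By the maximal inequality and Markov's inequality, typically $\max_t\norm{v_t}\le L\norm{v_0}$ and $\norm{\xi_{t_*}}/\norm{v_0}$ is negligible.

Now apply \eqref{eq:tail} and \eqref{eq:contr}, with a union bound over the turns and the guesses. Since $\sigma K^{3/2}L^2=o(1)$, typically, for every guess $w$,
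\begin{equation}\label{eq:late}
\sum_{t\ge2}|b^\top G_0\xi_t|=o(\norm{v_0}),\qquad
\sum_{t>4r}|w^\top G_0\xi_t|=o(\norm w\norm{v_0}).
\end{equation}
Here and below, sums of terms $G_0\xi_t$ run over even $t<t_*$.

{\em Step 3: expansion of $Gb$.} Put $e_t=\bar X_tv_t-\zeta_t$, so that $X_tv_t=\xi_{t+1}+e_t$. The identity $G=G_0+\beta GX_1X_0G_0$ gives, for even $t$,
\[
G\xi_t=G_0\xi_t+G\xi_{t+2}+G(e_{t+1}+X_1e_t).
\]
Summing over $t$,
\begin{equation}\label{eq:exp}
Gb=\sum_{t\ge0}G_0\xi_t+GE,\qquad E=\xi_{t_*}+\sum_{t\text{ odd}}e_t+X_1\sum_{t\text{ even}}e_t.
\end{equation}

Let $\Delta_i$ be the change in $\bar W_i$ between $\cF_0$ and $\cF_t$. All factors are contractions, so telescoping gives $\norm{\bar X_t}_F\le4^{-L}\sqrt n+\sum_i\norm{\Delta_i}_F$. By orthogonality of martingale increments, $\E\sum_i\norm{\Delta_i}_F^2$ is at most the expected growth of $\Phi$ during the task. Since $j$ is uniform, \eqref{eq:budget} yields
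\[
\E\big[\norm{\bar X_t}_F^2;\ \nu\le n/L\big]\le Cn/(K^2L^{10}).
\]

For $t\ge1$, the owners of $X_t$ are silent in turn $t-1$. So $\bar X_t$ is $\cF_{t-1}$-measurable. By \eqref{eq:cov} and \eqref{eq:contr}, the vectors
\[
\frac{\bar X_tv_t}{\norm{v_0}}\,\mathbf 1\{\nu\le n/L,\ \norm{v_{t-1}}\le L\norm{v_0}\}
\]
are martingale differences, where $0/0=0$. Their second moments sum to at most
\[
t_*\,\sigma^2L^2\cdot\frac{Cn}{K^2L^{10}}\le\frac C{KL^2}.
\]
The terms $\bar X_0v_0$, $\zeta_t$ and $\xi_{t_*}$ are typically negligible relative to $\norm{v_0}$. Apply Markov's inequality to the even and odd sums separately. Typically,
\begin{equation}\label{eq:E}
\norm E=o(\norm{v_0}/\sqrt K).
\end{equation}

{\em Step 4: the early terms are short.} Take the inner product of \eqref{eq:exp} with $b$. By \eqref{eq:prior}, \eqref{eq:late} and \eqref{eq:E}, typically $b^\top G_0b=1+o(1+\norm{v_0})$. Taking squared norms in $G_0b-b=\beta B_0G_0b$ gives
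\begin{equation}\label{eq:energy}
(1-\beta^2)\norm{G_0b}^2+\norm{v_0}^2=2b^\top G_0b-1.
\end{equation}
Hence $\norm{v_0}\le1+o(1)$ and $b^\top G_0b=1+o(1)$.

The vector $b$ is independent of $G_0$ and $\cP_0$, and $G_0\cP_0=\cP_0$. So (F2), with $K^2=o(n)$, shows that typically
\[
\tr G_0=(1+o(1))n,\qquad\norm{v_0}\ge b^\top v_0=\beta(1-\nu/n)+o(1)=1-o(1).
\]
Returning to \eqref{eq:energy}, we get $\norm{G_0b}^2=o(K)$.

Next, $B_0B_0^\top=I-\cP_{2L}$ implies
\[
G_0\cP_{2L}G_0^\top\preceq G_0(I-\beta^2B_0B_0^\top)G_0^\top=G_0+G_0^\top-I.
\]
So the $\cF_0$-measurable event $\{\norm{G_0\cP_{2L}}_F^2\le2n,\ \norm{v_0}\le2\}$ is typical. On it, \eqref{eq:cov} gives
\[
\E\Big[\Big\|\sum_{2\le t\le4r}G_0\xi_t\Big\|^2\ \Big|\ \cF_0\Big]\le Cr\sigma^2n\le CK/L^2.
\]
Thus typically $\norm{\sum_{0\le t\le4r}G_0\xi_t}=o(\sqrt K)$.

{\em Step 5: conclusion.} By \eqref{eq:E}, $\norm{GE}=o(\sqrt K)$. Together with Step 4, \eqref{eq:late} and \eqref{eq:exp}, this shows that typically $|w^\top Gb|=o(\sqrt K)\norm w$ for every guess $w$. By \eqref{eq:prior}, a winning guess would have $\norm w\le2\sqrt K$ and
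\[
w^\top Gb\ge K/2-K/(2\sqrt2)-o(K)\ge K/8.
\]
So the task is won with probability $o(1)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:fun}}\label{app:fun}

\subsection{Construction}

Take a complete binary tree with leaves $1,\dots,N$. Number the internal nodes $1,\dots,N-1$, so that node $j$ is the lowest common ancestor of leaves $j$ and $j+1$. Let $S$ be the smaller of $N$ and the power of two in $[K^2,2K^2)$. Split the leaves into consecutive groups of $S$. Give each group an independent copy of the game, with one task per leaf.

The variables are $x=(y,z_1,\dots,z_J)$, with $y\in(\mathbb R^n)^{2L}$ and $z_k\in\mathbb R^n$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$, with $|a\chi'(a)|\le1$. This is possible because $\log3>1$. Put
\[
\alpha=\beta^{1/(2L)},\quad\mu=\frac\alpha{(1-\alpha)^2},\quad
g_j=\frac{1+\alpha}{1-\alpha}\frac{Lu_j}{\sqrt K},\quad c_j=\frac{Lp_j}{\sqrt K}.
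\]
Then $K^2L^2/2\le\mu\le4K^2L^2$ and $\norm{g_j}\le L^6$. At leaf $j$, with the matrices of its group, define
\begin{align}
\Psi_{[j]}&=\mu\chi(\norm y^2/\mu^2)\sum_{i=1}^{2L}y_i^\top\hat U_iy_{i-1}+\chi(\norm y^2/L^{14})\,g_j^\top y_0,\label{eq:leaf}\\
\theta_{[j]}&=\chi(16\norm{y_0-c_j}^2/L^2).\nonumber
\end{align}
The flag $\theta_{[j]}$ detects that task $j$ is solved.

An internal node $v$ of height $k$ gets an independent uniform unit vector $a_v\in\mathbb R^n$. Write $z_k=ta_v+w$ with $w\perp a_v$. Put $s_k=2^kL^2$ and $D_k=k2^kL^{17}$. Let $\omega$ be smooth and nondecreasing, zero for $t\le-2$, of slope $2$ on $[-1,3s_k]$, and constant for $t\ge3s_k+1$. Choose it with its first three derivatives bounded by $C$. Define
\begin{align*}
\phi_v&=\omega(t)\chi(t)\chi(\norm w^2),\\
\psi_v&=\omega(t)(1-\chi(t))\chi(\norm w^2/t^2),\\
\tau_v&=(1-\chi(t/s_k))\chi(\norm w^2/t^2),
\end{align*}
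where the last two are zero for $t\le1$. If $v^-$ and $v^+$ are the left and right children of $v$, set
\begin{equation}\label{eq:rec}
\Psi_v=\psi_v+(1-\tau_v)\Psi_{v^-}+\tau_v(\Psi_{v^+}+D_k)+\phi_v\theta_{v^-},\qquad\theta_v=\tau_v\theta_{v^+}.
\end{equation}
The gate $\tau_v$ switches from the left subtree to the right one. The term $\phi_v\theta_{v^-}$ discloses $a_v$ once the left subtree is finished. Finally,
\[
F=(\tfrac12+\mu)\norm y^2+\sum_{k=1}^J\sqrt{1+\norm{z_k}^2}-\Psi_{\rm root}.
\]
For $F^\circ$, omit $y$ and take $\Psi_{[j]}=0$ and $\theta_{[j]}=1$. The proof for $F^\circ$ is the one below without the statements about $y$.

With probability $1-o(1)$, every $Z_i$ in every group has norm at most $n$. Assume this. Then $\mu\norm{\hat U_i-U_i}$ is negligible.

\subsection{Gap and derivatives}

Write $\Psi_v=\mathsf S_v+\mathsf R_v$. At a leaf, $\mathsf S$ is the first term of \eqref{eq:leaf}, and at an internal node $\mathsf S_v=(1-\tau_v)\mathsf S_{v^-}+\tau_v\mathsf S_{v^+}$. We have $0\le\psi_v\le Cs_k$ and $0\le\phi_v\le C$. By induction, at height $k$,
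\begin{equation}\label{eq:range}
-CL^{13}\le\mathsf R_v\le\sum_{i\le k}D_i+C2^kL^{13}.
\end{equation}
Also $\mathsf S_v\le(\frac12+\mu)\norm y^2$ and $J\le2\sqrt L$. So the gap is at most $CJNL^{17}\le NL^{18}$.

For $1\le i\le3$, the $i$th derivatives of $\chi(\norm w^2/t^2)$ are $O(t^{-i})$ when $t\ge1$, and there $\omega(t)\le Ct$. So $\norm{\nabla^i\tau_v}\le Cs_k^{-i}$, and the derivatives of $\phi_v$ and $\psi_v$ are bounded by $C$. The same holds for $\theta_v$, because $\sum_k1/s_k\le1$.

Let $\mathsf a_k$ be the largest norm of the first three derivatives of $\mathsf R_v$ at height $k$. The product rule gives $\mathsf a_0\le CL^6$ and
\[
\mathsf a_k\le(1+C/s_k)\mathsf a_{k-1}+CD_k/s_k.
\]
Hence $\mathsf a_J\le CJ^2L^{15}\le CL^{16}$.

Let $\mathsf b_k$ be the supremum of $\mu^{i-3}\norm{\nabla^i\mathsf S_v}$ over $0\le i\le3$ and nodes of height $k$. For $2^k\le S$, the children have the same $\mathsf S$, so $\mathsf b_k\le C$. For $2^k>S$, we have $\mu/s_k\le4S/2^k$ and $\mathsf b_k\le(1+C\mu/s_k)\mathsf b_{k-1}$. Hence $\mathsf b_J\le C$. Altogether $\norm{\nabla^3F}\le L^{17}$ and $\norm{\nabla^2F}\le C\mu+CL^{16}\le K^2L^4$.

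\subsection{Stationary points}

Suppose $\norm{\nabla F(x)}\le1/10$.

{\em The vector $y$ is short.} Since $|\chi(a)+a\chi'(a)|\le1$, we have $y^\top\nabla_y\mathsf S_{\rm root}\le(2\mu+\frac12)\norm y^2$. In $\mathsf R_{\rm root}$, the source terms have total weight $1$ and the flags have total weight at most $CJ$. So $y^\top\nabla_yF\ge\norm y^2/2-CL^6\norm y$, and $\norm y<L^7$. Both cutoffs in \eqref{eq:leaf} therefore equal $1$ near $y$.

At such a point, every internal node satisfies
\begin{equation}\label{eq:mono}
\Psi_{v^+}+D_k-\Psi_{v^-}\ge0.
\end{equation}
Indeed, $\mathsf S_{v^+}-\mathsf S_{v^-}$ vanishes if $2^k\le S$, and otherwise has size at most $4\mu L^{14}\le C2^kL^{16}$. Now use \eqref{eq:range} and $D_k-\sum_{i<k}D_i\ge2^kL^{17}$.

{\em One node.} Let $\Omega=\sqrt{1+\norm{z_k}^2}$, and consider
\begin{equation}\label{eq:gadget}
\Omega-\psi_v-a\tau_v-\lambda\phi_v,\qquad a\ge0,\quad0\le\lambda\le1,
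\end{equation}
at a point where its gradient has norm at most $1/10$. The three subtracted terms are nonincreasing in $\norm w$. So $\norm w/\Omega\le1/10$, that is, $\norm w^2\le(1+t^2)/99$. Every cutoff in $w$ is then locally $1$ on the support of its factor in $t$.

For $s_k\le t\le3s_k$, the derivative of \eqref{eq:gadget} in $t$ is at most $-1$. Hence either $t<s_k$ and $\tau_v=0$, or $t>3s_k$, $\tau_v=1$ and $\phi_v=0$. If $\lambda=1$ and $t<s_k$, the derivative is $t/\Omega-\omega'(t)\le-1/2$. So $\lambda=1$ forces $\tau_v=1$.

{\em The whole tree.} Descend from the root. We claim that at the current node $v$, with the variables of greater height frozen,
\[
\Psi_{\rm root}=\text{const}+\Psi_v+a'\theta_v,\qquad0\le a'\le CJ.
\]
This holds at the root. If it holds at an internal node $v$, then by \eqref{eq:rec} and \eqref{eq:mono}, $F$ has the form \eqref{eq:gadget} in $z_k$, up to a constant, with $\lambda=\theta_{v^-}$. So $\tau_v\in\{0,1\}$. If $\tau_v=1$, then $\phi_v=0$ and the claim passes to $v^+$ with the same $a'$. If $\tau_v=0$, it passes to $v^-$ with $a'=\phi_v$.

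Let the descent end at leaf $j$. Define the orthogonal operator $\mathcal U$ by $(\mathcal Uy)_i=U_iy_{i-1}$, cyclically, and let $A=I+\mu(2I-\mathcal U-\mathcal U^\top)$. Then $A\succeq I$ and
\[
A^{-1}=\frac{1-\alpha}{1+\alpha}\sum_{s\in\mathbb Z}\alpha^{|s|}\mathcal U^s.
\]
Put $g=(g_j,0,\dots,0)$. By \eqref{eq:answer}, block $0$ of $A^{-1}g$ is at negligible distance from $c_j$. The bound on $\nabla_yF$ gives $\norm{Ay-g}\le1/10+CJ/L+o(1)\le1$. Hence $\norm{y_0-c_j}\le2$ and $\theta_{[j]}=1$.

If some node on the path had $\tau_v=0$, the lowest such node would have $\theta_{v^-}=1$, which forces $\tau_v=1$. So the path always goes right, and $\tau_{N-1}(x)=1$. \hfill$\square$

\section{Proof of Lemma \ref{lem:sim}}\label{app:sim}

Count the output as one more query in one more iteration. Call $x$ {\em $j$-ordinary} if $|a_v^\top z_k|\le\norm{z_k}/2$ for every internal node $v\ge j$, where $k$ is the height of $v$. At such a point $\psi_v=\tau_v=0$ for all $v\ge j$. By (F1), a point chosen independently of these $a_v$ fails to be $j$-ordinary with probability at most $2Ne^{-n/8}$.

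Expand \eqref{eq:rec} completely. For $i>j$, the coefficient of the leaf term $\Psi_{[i]}$ contains the factor $\tau_{i-1}$. So does the coefficient of $\phi_i$: either node $i$ lies in the right subtree of node $i-1$, or $\tau_{i-1}$ is a factor of $\theta_{i^-}$. The coefficient of $\phi_j$ contains $\theta_{[j]}$.

For $F^\circ$, the value at a $j$-ordinary point thus depends only on $a_1,\dots,a_j$. Answer iteration $j$ by that formula. Its queries are then independent of $a_v$ for $v\ge j$. With probability $1-o(1)$, the queries of each iteration $j$ are $j$-ordinary, so all answers are correct. As $R+1\le N-1$, the output has $\tau_{N-1}=0$. This proves part 2.

For $F$, the value at a $j$-ordinary point with $\theta_{[j]}=0$ can be computed from one probe of the current game and the following data: $a_v$ for $v<j$, $u_i$ for $i\le j$, $p_i$ for $i<j$, and the matrices of earlier groups. We use this formula to build solvers for the successive games.

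Maintain a prefix of the algorithm's queries whose answers are {\em accepted}. In task $j$, resume the algorithm after this prefix and answer by the formula. Stop when $q$ queries have been answered, or $r$ iterations have been completed, or the algorithm has finished. The remainder of an interrupted iteration counts as one iteration. Submit $\sqrt Ky_0/L$ as a guess for each query. After receiving $p_j$, accept the new answers if the task was not won, and discard them otherwise.

This is a valid solver for each group, since the vectors $a_v$ and the earlier games can be included in its seed. The queries of task $j$ do not depend on $a_v$ for $v\ge j$. So, except with probability $2N^2qe^{-n/8}=o(1)$, the queries of each task $j$ are $j$-ordinary. If task $j$ is not won, its queries have $\norm{y_0-c_j}>L/2$, and hence $\theta_{[j]}=0$. All accepted answers are therefore true values of $F$.

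By Lemma \ref{lem:game} and Markov's inequality, with probability $1-o(1)$ more than $N/5$ of the first $N-1$ tasks are not won. At most $N/10$ of them accept $q$ queries, and at most $N/10$ complete $r$ iterations. So the algorithm finishes in a task $j\le N-1$ whose answers are accepted. Its true output is then $j$-ordinary, and has $\tau_{N-1}=0$. \hfill$\square$

\end{document}
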